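# A Kesten–Stigum Threshold for Relaxed Residual Belief Propagation on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual belief propagation can be parallelized with a relaxed scheduler, which may return any of the $q$ largest residuals, subject to a fairness condition. Aksenov, Alistarh and Korhonen showed that this costs little on shallow trees with identical edge factors and a single source of evidence. Their worst example loses a factor of $q$.

We determine how far this picture extends when every node carries evidence. We work in their sequential model, on bounded-degree trees with a fixed positive edge factor of contraction coefficient $\theta$. At tolerance $n^{-3}$, the worst-case number of updates is governed by the susceptibility of the tree, up to factors polynomial in $q$ and $\log n$. For trees of growth rate $d$ and $q=n^{o(1)}$, this gives a sharp threshold. If $d\theta^2\le1$, every relaxed run is nearly linear. If $d\theta^2>1$, there are Ising models where the exact schedule makes $O(n)$ updates, while choosing at random between the top *two* residuals makes $n^{2\log_d(d\theta)-o(1)}$ updates with high probability. This exponent is optimal.

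## 1 Introduction

The cost of belief propagation depends on the order of its message updates. A widely used order is the *residual schedule* of Elidan et al. [7], which always updates the message that would change the most. This rule is sequential. Aksenov, Alistarh and Korhonen [1] parallelized it by replacing its priority queue with a *$q$-relaxed scheduler*, and measured less than 9% additional updates.

**Relaxation on trees.** To explain this behavior, they analyze trees with a *single source*, where only the messages leaving the root start with a non-zero residual. With $n$ nodes, height $H$ and identical positive edge factors, they obtain $n+O(Hq^2)$ updates. With unequal factors, they construct an instance requiring $\Omega(qn)$ updates [1, Lemma 2].

With a single source, each message changes at most once, so relaxation can only add idle steps. In a typical inference task, many nodes carry evidence, and relaxation can also affect *how often* a message changes. We ask what survives of the positive result in this setting.

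**Our contributions.** We keep the identical positive edge factors, assume bounded degree, and allow arbitrary positive node factors. Let $\theta$ be the contraction coefficient of the edge factor. The relevant parameter of the tree $T$ is its *susceptibility*
$$\chi=\sum_{i,j\in T}\theta^{\operatorname{dist}(i,j)},$$
which lies between $n$ and $n^2$.

- Every $q$-relaxed run reaches tolerance $\varepsilon$ within $O((\chi+\operatorname{poly}(q))\log(q/\varepsilon))$ updates, regardless of the height.
- On every such tree, the Ising model with a weak uniform field forces every $q$-relaxed run to make $\chi/\operatorname{poly}(q)$ updates to reach tolerance $n^{-3}$. This includes the exact schedule.
- Relaxation alone can cause this cost. After attaching constant-size gadgets to each node, we obtain an Ising model where the exact schedule makes $O(n)$ updates. Choosing uniformly between the top two residuals needs $\chi/\operatorname{polylog}n$ updates to reach tolerance $n^{-3}$, with high probability.

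For example, on a binary tree with gadgets and $\theta=0.9$, passing from $q=1$ to $q=2$ raises the work from $O(n)$ to about $n^{1.7}$. The exponent tends to $2$ as $\theta\to1$. Thus no function of $q$ bounds the slowdown, even with identical edge factors and logarithmic height.

All three results rest on one lemma: a relaxed scheduler cannot gather many small residuals into a large one.

## 2 Preliminaries and Related Work

### 2.1 Belief propagation on trees

Let $T$ have $n\ge2$ nodes and maximum degree at most $\Delta$. Each edge factor is a fixed positive $D\times D$ matrix $\psi$ or its transpose. Node factors are arbitrary positive functions. Put
$$\theta=\tanh\Big(\frac14\log\max_{x,x',y,y'}\frac{\psi(x,y)\psi(x',y')}{\psi(x,y')\psi(x',y)}\Big)<1,$$
and assume $\theta>0$. Hidden constants, including the degrees of polynomials, depend only on $\psi$ and $\Delta$.

Messages are probability vectors and start uniform. A message $k\to i$ *precedes* $i\to j$ if $k\ne j$. The *target* of $e=(i\to j)$ is
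$$\mu'_e(y)\propto\sum_x\psi_i(x)\psi_{ij}(x,y)\prod_{f\text{ precedes }e}\mu_f(x).$$
An update replaces $\mu_e$ by $\mu'_e$, and the *residual* is $\operatorname{res}_e=\|\mu'_e-\mu_e\|_1$. Another fixed norm, such as the $L^2$ norm of [1], changes only constants below.

**Influence.** Write $e\preceq f$ if a chain of messages, each preceding the next, leads from $e$ to $f$. The chain is unique, and we denote its length by $\ell(e,f)$, with $\ell(e,e)=0$. Let
$$w_e=\sum_{f\succeq e}\theta^{\ell(e,f)},\qquad S=\sum_e w_e .$$
Chains correspond to ordered pairs of distinct nodes, so $\chi=n+\theta S$. Also $S\ge2(n-1)\ge n$. For $e=(i\to j)$ we have $w_e\le\sum_k\theta^{\operatorname{dist}(j,k)}$, and the square of this sum is at most $\chi$ by the triangle inequality. Hence
$$\chi/2\le S\le\chi/\theta,\qquad w_e\le\sqrt\chi. \tag{1}$$

**Contraction.** Hilbert's projective metric is $d_H(\mu,\nu)=\max_{x,y}\log\frac{\mu(x)\nu(y)}{\nu(x)\mu(y)}$. It is unchanged by normalization, and by entrywise multiplication of both vectors by the same positive vector. Birkhoff's theorem [6] states that applying $\psi$ or its transpose to both vectors multiplies their distance by at most $\theta$.

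Let $r_e=d_H(\mu'_e,\mu_e)$, and call $r_e$ the *size* of an update of $e$. An update of size $v$ sets $r_e$ to zero, changes $r_f$ by at most $\theta v$ if $e$ precedes $f$, and changes nothing else.

Every entry of every message and target is at least $\mu_{\min}=\min\psi/(D\max\psi)$. With $\kappa=2/\mu_{\min}$, this gives
$$\operatorname{res}_e/\kappa\le r_e\le\kappa\operatorname{res}_e. \tag{2}$$

**Ising models.** Our examples have domain $\{-1,1\}$, edge factor $1+\theta xy$, and node factors $e^{h_ix}$. We call $h_i$ the *field* at $i$. Write $\mu_e(x)=(1+u_ex)/2$. Initially $u_e=0$, and for $e=(i\to j)$,
$$u'_e=\theta\tanh\Big(h_i+\sum_{f\text{ precedes }e}\operatorname{artanh}u_f\Big),\qquad \operatorname{res}_e=|u'_e-u_e|. \tag{3}$$

### 2.2 Relaxed schedulers

A run updates one message at each step $t=0,1,\dots$, and *time* $t$ is the moment just before step $t$. A run is *$q$-relaxed* if it satisfies two conditions.

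1. **Rank bound.** Fewer than $q$ messages have a strictly larger residual than the message being updated.
2. **Fairness.** For every $t$, there are a message $e$ of largest residual at time $t$ and a step $t'\in[t,t+q)$ that updates a message of residual at least $\operatorname{res}_e(t')$.

Our fairness condition follows from that of [1, Section 4]. It also follows from that of [1, Section 3.1], with $q+1$ in place of $q$.

A step is *exact* if it updates a message of largest residual. Any window containing an exact step satisfies fairness, so a finite run can be continued forever with exact steps. We write $W_\varepsilon$ for the first time at which all residuals are at most $\varepsilon$.

The *uniform top-$q$ scheduler* sorts the messages by residual, breaking ties in a fixed order, and picks uniformly among the first $q$.

### 2.3 Related work

**Residual schedules.** The closest results are those of [1]. Their Appendix A also obtains $O(n+q^2H)$ updates on arbitrary trees, using priorities derived from the two-pass algorithm instead of residuals. Elidan et al. [7] study asynchronous schedules when the update map is a max-norm contraction. The standard sufficient condition for this is $(\Delta-1)\theta<1$ [10, 13], which we do not assume. Gonzalez et al. [9] analyze parallel schedules on chains. As we recall, the book-chapter version of that work also gives chains that are hard for residual scheduling.

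Bounding a residual by the changes of incoming messages is an idea of Sutton and McCallum [14]. Counting updates by dividing total movement by a threshold is familiar from push algorithms [5]. We use both.

**Relaxed scheduling.** Alistarh et al. [2, 3] bound the overhead of relaxation for greedy and incremental algorithms. The implementation in [1] uses a Multiqueue. The rank guarantees for that structure in [4, 15] concern restricted workloads without priority changes, so we make no claim about it.

**The threshold.** The condition $d\theta^2=1$ is the Kesten–Stigum threshold for reconstruction on trees [8, 11]. The divergence of the Ising susceptibility per node at this point is classical [12]. Our contribution is its connection to the cost of residual scheduling and of relaxation.

## 3 Relaxed Belief Propagation with Many Sources

Our results consist of one good case and two bad cases. Throughout, $T$ is as in Section 2.1.

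**Theorem 1 (good case: small susceptibility).** *For all positive node factors and $0<\varepsilon\le1/2$, every $q$-relaxed run on $T$ satisfies*
$$W_\varepsilon=O\big((\chi+\operatorname{poly}(q))\log(q/\varepsilon)\big).$$

**Theorem 2 (bad case: weak evidence everywhere).** *Let $n$ be sufficiently large and $\varepsilon\le n^{-3}$. For the Ising model on $T$ with all fields equal to $n^{-2}$, every $q$-relaxed run satisfies $W_\varepsilon\ge\chi/\operatorname{poly}(q)$.*

**Theorem 3 (bad case: missed cancellations).** *Let $n$ be sufficiently large and $\varepsilon\le n^{-3}$. There is an Ising model on a tree $T^+$, obtained by attaching a constant-size tree to each node of $T$, such that:*

1. *every exact run has $W_0=O(n)$;*
2. *some $2$-relaxed run has $W_\varepsilon=\Omega(\chi)$;*
3. *for each $2\le q\le n$, the uniform top-$q$ scheduler has $W_\varepsilon\ge\chi/\operatorname{poly}(q\log n)$ with probability $1-O(n^{-1/2})$.*

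*Here $n$ and $\chi$ refer to $T$, and all edges of $T^+$ have the factor $1+\theta xy$.*

A family of trees has *growth rate $d$* if, for some constant $C_0$, every ball of radius $k$ contains at most $C_0d^k$ nodes. Constants in the next statement may also depend on $d$ and $C_0$.

**Corollary 4.** *Fix an integer $d\ge2$. Let $\varepsilon=n^{-3}$, $q=n^{o(1)}$ and $\alpha=2\log_d(d\theta)$.*

- *If $d\theta^2\le1$, every $q$-relaxed run on trees of growth rate $d$ has $W_\varepsilon=O(n\log^2n)$.*
- *If $d\theta^2>1$, then $\alpha>1$ and every such run has $W_\varepsilon=O(n^\alpha\log n)$. On the complete $d$-ary Ising tree with fields $n^{-2}$, every $q$-relaxed run has $W_\varepsilon\ge n^{\alpha-o(1)}$. For $q\ge2$, there are also Ising trees of growth rate $d$ where exact runs make $O(n)$ updates and the uniform top-$q$ scheduler makes $n^{\alpha-o(1)}$ with high probability.*

*Proof.* Root the tree. Consider the pairs of nodes at distances $a$ and $b$ from their lowest common ancestor, and let $k=\min(a,b)$. The farther node determines the ancestor, so there are at most $n\min(C_0d^k,n)$ such pairs. Therefore
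$$\chi\le\frac{2n}{1-\theta}\sum_{k\ge0}\theta^{2k}\min(C_0d^k,n).$$
This is $O(n)$, $O(n\log n)$ or $O(n^\alpha)$ according as $d\theta^2$ is below, equal to or above $1$.

In the complete $d$-ary tree of height $H$, each leaf is at distance $2H$ from $(d-1)d^{H-1}$ leaves. So $\chi=\Omega((d\theta)^{2H})=\Omega(n^\alpha)$. Attaching constant-size trees preserves the growth rate. Now apply Theorems 1–3. ∎

## 4 Dynamics of Relaxed Residuals

Fix a $q$-relaxed run. Let $v_t$ be the size of step $t$, and let $M(t)=\max_e r_e(t)$.

**A consequence of fairness.** Take $e$ and $t'$ as in the fairness condition. A step lowers $r_e$ by at most its size, so $r_e(t)\le r_e(t')+v_t+\dots+v_{t'-1}$. By (2), $r_e(t')\le\kappa^2v_{t'}$ and $M(t)\le\kappa^2r_e(t)$. Thus
$$M(t)\le\kappa^4(v_t+\dots+v_{t+q-1}). \tag{4}$$

**Total movement.** For an interval of steps $[s,t)$, let $V_f$ be the total size of the updates of $f$. By contraction,
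$$V_f+r_f(t)\le r_f(s)+\theta\sum_{e\text{ precedes }f}V_e.$$
Let $U_f$ be the set of $e\preceq f$ such that every message on the chain from $e$ to $f$, except possibly $f$, is updated in the interval. Messages that are not updated have $V_e=0$, so unrolling the inequality gives
$$V_f+r_f(t)\le\sum_{e\in U_f}\theta^{\ell(e,f)}r_e(s). \tag{5}$$
In particular, the total size of all steps from time $s$ on is at most $\sum_e w_er_e(s)$.

**Quiet times.** Fix a level $\lambda>0$. A message is *hot* if its residual exceeds $\lambda$, and *cold* otherwise. A time is *$\lambda$-quiet* if fewer than $q$ messages are hot. By the rank bound, cold messages are updated only at quiet times. Every step at a non-quiet time has size greater than $\lambda/\kappa$. Since the total size is finite, all but finitely many times are quiet.

The next lemma shows that cold messages contribute in proportion to the number of quiet times, however long the interval is.

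**Lemma 5.** *Suppose $s$ is $\lambda$-quiet and $[s,t)$ contains at most $K$ such times. Then for every message $f$,*
$$V_f+r_f(t)\le\sum_{\substack{e\preceq f\\ e\text{ hot at }s}}\theta^{\ell(e,f)}r_e(s)+\frac{\kappa(q+K)\lambda}{1-\theta}.$$

*Proof.* The set $U_f$ forms a tree directed towards $f$. A leaf $e\ne f$ of this tree is updated in the interval, and none of its predecessors is. So at its first update, $e$ has the residual it had at time $s$. Either $e$ was hot at $s$, or this update happens at a quiet time.

Hence $U_f$ is covered by at most $q+K$ chains ending at $f$. On each chain, the messages that were cold at $s$ contribute at most $\kappa\lambda/(1-\theta)$ to (5). ∎

We now show that large residuals cannot survive many quiet times.

**Lemma 6.** *There is $Q=\operatorname{poly}(q)$, with $Q\ge\kappa$, such that the following holds for every level $\lambda$. If $s$ is quiet and $R\ge\max(M(s),Q\lambda)$, then there is a quiet time $t>s$ such that:*

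- *$[s,t)$ contains at most $Q$ quiet times;*
- *$M\le2qR$ throughout $[s,t]$;*
- *$M(t)\le R/2$.*

*Proof.* Let $\delta=1/(4\kappa^4q)$, and let $L$ be the least integer with $q\theta^L\le\delta/2$. Set
$$N=q\Delta^L,\quad J=\lceil8\kappa^4qN\rceil,\quad K=q(J+1),\quad Q=\frac{2\kappa(q+K)}{(1-\theta)\delta}.$$
Since $L=O(\log 2q)$, these are polynomially bounded in $q$. Call $f$ *near* if $\ell(e,f)<L$ for some $e\preceq f$ that is hot at $s$. At most $N$ messages are near.

Let $t_0=s$, and let $t_{j+1}$ be the first quiet time that is at least $t_j+q$. Every quiet time in $[s,t_J+q)$ lies in one of the disjoint windows $[t_j,t_j+q)$, so there are at most $K\le Q$ of them.

Apply Lemma 5 to this interval and its prefixes. Its last term is at most $\delta R/2$. Thus every message satisfies
$$V_f+r_f\le qR+\delta R/2\le2qR,$$
and every message that is not near satisfies
$$V_f+r_f\le q\theta^LR+\delta R/2\le\delta R.$$

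The updates of near messages have total size at most $2qNR$. So for some $1\le j\le J$, their total size in the window $[t_j,t_j+q)$ is at most $2qNR/J\le R/(4\kappa^4)$. The other updates in this window have total size at most $q\delta R=R/(4\kappa^4)$. By (4), $M(t_j)\le R/2$. Take $t=t_j$. ∎

Call a time $s$ *settled at level $\lambda$* if it is $\lambda$-quiet and $M(s)\le Q\lambda$.

**Lemma 7.** *If $s$ is settled at level $\lambda$, then $M(t)\le2qQ\lambda$ for all $t\ge s$. In particular, if all initial residuals are at most $\rho$, then all residuals remain at most $P\rho$, where $P=2\kappa qQ=\operatorname{poly}(q)$.*

*Proof.* Apply Lemma 6 repeatedly with $R=Q\lambda$. For the second statement, time $0$ is settled at level $\rho$, and (2) converts the bound on $M$ into a bound on residuals. ∎

**Proof of Theorem 1.** Time $0$ is settled at level $2$. Suppose $s$ is settled at level $\lambda$. We bound the number of steps needed to reach a time settled at level $\lambda/2$.

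By (5) and (1), the total size of all steps from $s$ on is at most
$$\kappa\lambda S+qQ\lambda\sqrt\chi .$$
A step at a time that is not $\lambda/2$-quiet has size greater than $\lambda/(2\kappa)$. So there are $O(\chi+qQ\sqrt\chi)=O(\chi+q^2Q^2)$ such steps.

It remains to count the quiet steps. Let $k=\lceil\log_24q\rceil$. At the first $\lambda/2$-quiet time from $s$ on, Lemma 7 gives $M\le2^kQ\lambda/2$. Apply Lemma 6 at level $\lambda/2$ a total of $k$ times, halving $R$ each time. We reach a time settled at level $\lambda/2$ after at most $kQ$ quiet steps.

Each halving of the level therefore costs $O(\chi+\operatorname{poly}(q))$ steps. At a time settled at level $\lambda$, all residuals are at most $\kappa Q\lambda$. Hence $O(\log(q/\varepsilon))$ halvings suffice. ∎

## 5 Worst-Case Instances

By Lemma 7, messages move in small increments. To prove a lower bound, it is therefore enough to show that they must move far. Throughout this section, $h=n^{-2}$.

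**Lemma 8.** *Suppose non-negative numbers $u_e,\gamma_e,g_i$ satisfy*
$$u_e\ge\theta\tanh\Big(g_i+\sum_{f\text{ precedes }e}u_f\Big)-\gamma_e$$
*for every message $e=(i\to j)$ of $T$. With $g=\sum_ig_i$, we have*
$$\sum_eu_e\ge\sum_{e=(i\to j)}(\theta g_i-g^3-\gamma_e)\,w_e .$$

*Proof.* Define recursively
$$x_e=g_i+\sum_{f\text{ precedes }e}y_f,\qquad y_e=\theta x_e-g^3-\gamma_e.$$
By induction, both $x_e$ and $y_e$ are at most the sum of $g_k$ over the nodes $k$ on $i$'s side of the edge. So $x_e^+=\max(x_e,0)$ is at most $g$.

Suppose $u_f\ge y_f$ for all predecessors $f$ of $e$. Since also $u_f\ge0$, and $\tanh x\ge x-x^3$ for $x\ge0$,
$$u_e\ge\theta\tanh x_e^+-\gamma_e\ge y_e .$$
Thus $u_e\ge y_e$ for all $e$. Unrolling the linear recursion shows that $\sum_ey_e$ is the stated sum. ∎

### 5.1 Weak evidence everywhere

**Proof of Theorem 2.** By (3), all $u_e$ remain non-negative. Since $\operatorname{artanh}u\ge u$ for $u\ge0$, Lemma 8 applies at time $W_\varepsilon$ with $g_i=h$ and $\gamma_e=\varepsilon$. Here $g^3=n^{-3}$, so for large $n$,
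$$\sum_eu_e\ge(\theta h-2n^{-3})S\ge\theta hS/2 .$$
This sum starts at zero. All initial residuals are at most $h$, so by Lemma 7 each step changes it by at most $Ph$. Hence $W_\varepsilon\ge\theta S/(2P)\ge\theta\chi/(4P)$. ∎

*Remark 9.* Synchronous belief propagation solves the complete $d$-ary tree in $O(n\log n)$ updates. When $d\theta^2>1$, even the exact residual schedule is therefore polynomially slower than the synchronous one.

*Remark 10.* The tolerance need not shrink with $n$. Suppose $d\theta^2>1$ and $\varepsilon$ is small. Take a complete $d$-ary tree with $n\ge\varepsilon^{-1/3}$ and all fields equal to $\varepsilon^{2/3}$. Apply Lemma 8 to each maximal bottom subtree with at most $\varepsilon^{-1/3}$ nodes, dropping the non-negative message entering from above. Each has $g^3\le\varepsilon$, and the same argument gives
$$W_\varepsilon\ge n\,\varepsilon^{-(\alpha-1)/3}/\operatorname{poly}(q).$$
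For fixed $q$, the worst-case cost per node is thus at least a power of $1/\varepsilon$ above the threshold. Strictly below it, the cost per node is $O(\log(1/\varepsilon))$ by Theorem 1.

### 5.2 Missed cancellations

We now prove Theorem 3. We use a gadget whose two outputs cancel under the exact schedule. One inversion inside the gadget makes it emit a positive output early. This evidence then spreads through $T$ before its correction has high enough priority to be scheduled.

**Construction.** Put
$$m=\lceil48/\theta^2\rceil,\qquad\omega=\theta^2(1-\theta)^2/2,\qquad\zeta=\omega+\theta(1-\theta).$$
These constants satisfy
$$\omega<\zeta<\min(\theta,1-\theta),\qquad\theta+\omega<1. \tag{6}$$

Give each node of $T$ field zero and attach $m$ gadgets to it. Number the gadgets $1,\dots,mn$. Gadget $k$ at node $i$ consists of a path $a_k,b_k,c_k,i$ and a leaf $z_k$ adjacent to $i$. We name five of its messages:
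$$A_k=(a_k\to b_k),\quad B_k=(b_k\to c_k),\quad B'_k=(b_k\to a_k),\quad C_k=(c_k\to i),\quad Z_k=(z_k\to i).$$
Choose the fields as follows. All $o(1)$ terms are uniform in $k$.

1. Choose the fields at $a_k,b_k,c_k$ so that the initial targets of $A_k,B_k,C_k$ are $-(1+o(1))h$, $(1+o(1))h$ and $\omega h$, respectively.
2. Use the $o(1)$ terms to make the initial residuals of $A_1,B_1,A_2,B_2,\dots$ strictly decreasing. Note that $B'_k$ starts with the same residual as $B_k$.
3. Let $\zeta_k$ be the target of $C_k$ after $A_k$ and then $B_k$ are updated. By (3), $\zeta_k=(\zeta+o(1))h$. It is strictly increasing in the field at $b_k$, so a small perturbation makes the $\zeta_k$ distinct.
4. Choose the field at $z_k$ so that the target of $Z_k$ is exactly $-\zeta_k$.

The targets of $A_k,B_k,C_k,Z_k$ depend on no messages other than these four. Linearizing (3) gives the following residuals, in units of $h$ and up to $o(1)$.

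| Updated so far | $A_k$ | $B_k$ | $C_k$ | $Z_k$ |
|---|---|---|---|---|
| none | $1$ | $1$ | $\omega$ | $\zeta$ |
| $A_k$ | $0$ | $1-\theta$ | $\omega$ | $\zeta$ |
| $A_k$, then $B_k$ | $0$ | $0$ | $\zeta$ | $\zeta$ |
| $B_k$ | $1$ | $0$ | $\theta+\omega$ | $\zeta$ |
| $B_k$, then $A_k$ | $0$ | $\theta$ | $\theta+\omega$ | $\zeta$ |

**The exact schedule.** Consider an exact run before all residuals vanish. By the table and (6), it updates $A_k$ first among these four messages, then $B_k$, and then $C_k$ and $Z_k$ in some order. Each is updated once, and the last two have residual exactly $\zeta_k$.

Call gadget $k$ *open* if exactly one of $C_k,Z_k$ has been updated. Suppose gadget $k'$ opens while $k$ is open. When $k$ opened, $Z_{k'}$ was still waiting, so $\zeta_{k'}\le\zeta_k$. When $k'$ opened, a message of residual $\zeta_k$ was waiting, so $\zeta_k\le\zeta_{k'}$. This contradicts distinctness. So at most one gadget is open at a time.

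A gadget that is not open contributes exactly zero to (3) for every message of $T$. Suppose all messages of $T$ are still zero. If no gadget is open, their residuals are zero. If gadget $k$ is open, their residuals are at most $\theta\zeta_k$, while a message of residual $\zeta_k$ is waiting. By induction, no message of $T$ is ever updated.

The remaining messages point away from $T$ and lie on chains of at most three messages. Each is updated at most once more than its predecessors are in total, hence $O(m)$ times. This proves part (1).

**Flipped gadgets.** Now consider a run satisfying the rank bound with parameter $q$. Set $\lambda=(\theta+\omega/2)h$, and let $\tau$ be the first $\lambda$-quiet time. Then $W_\varepsilon\ge\tau$, and only hot messages are updated before $\tau$.

Call gadget $k$ *flipped* if $B_k$ is updated before both $A_k$ and time $\tau$. If the gadget is attached at $i$, its *weight* $\pi_k$ is the sum of $w_e$ over the messages $e$ of $T$ leaving $i$. The quantities $w_e$ and $S$ still refer to $T$. By (1),
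$$\pi_k\le\Delta\sqrt\chi,\qquad\sum_k\pi_k=mS .$$

**Claim 11.** *Suppose the flipped gadgets have total weight at least $mS/16-q\Delta\sqrt\chi$. Suppose also that the steps before $\tau$ form a prefix of a $q'$-relaxed run, where $q'\ge q$. Then $W_\varepsilon\ge\chi/\operatorname{poly}(q')$.*

*Proof.* The table and (6) determine what can happen before $\tau$:

- No $Z_k$ is updated.
- In a gadget that is not flipped, $C_k$ is not updated.
- In a flipped gadget, $B_k$ is updated only once. Then $C_k$ is hot until it is updated, after which its value stays at $(\theta+\omega+o(1))h\ge\theta h$.

Consequently all messages of $T$ remain non-negative. Since $\tau$ is quiet, $C_k$ has been updated in all but fewer than $q$ flipped gadgets. The gadgets in which it has been updated therefore have weight at least $mS/16-2q\Delta\sqrt\chi$.

Apply Lemma 8 at time $\tau$. Let $g_i$ be $\theta h$ times the number of updated messages $C_k$ entering $i$, and let $\gamma_e=\operatorname{res}_e(\tau)$. Since $\theta^2m/16\ge3$,
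$$\sum_{e=(i\to j)}\theta g_iw_e\ge h\big(3S-O(q\sqrt\chi)\big).$$
For large $n$ we also have $g^3\le(mnh)^3\le h$.

All initial residuals are at most $2h$. Lemma 7, applied to $T^+$, bounds all residuals up to time $\tau$ by $2Ph$, with $P=\operatorname{poly}(q')$. At time $\tau$, fewer than $q$ of them exceed $h$. So
$$\sum_e\gamma_ew_e\le hS+2qPh\sqrt\chi .$$

Lemma 8 now gives $\sum_eu_e\ge h(S-O(qP\sqrt\chi))$. Each step changes this sum by at most $2Ph$, so
$$\tau\ge\frac{\chi}{4P}-O(q\sqrt\chi).$$
If the error term is at most $\chi/(8P)$, we are done. Otherwise $\chi=O(q^2P^2)$, and the claim follows from $W_\varepsilon\ge1$. ∎

**An adversarial scheduler.** Update $B_1,A_1,B'_1,B_2,A_2,B'_2,\dots$ in this order, and then continue exactly. When $B_k$ is chosen, only $A_k$ has a larger residual. All other steps are exact, so the run is $2$-relaxed. Each $A_k$ is delayed by just one step, so the run also meets both fairness conditions of [1]. Every gadget is flipped, and Claim 11 with $q=q'=2$ proves part (2).

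**The uniform scheduler.** Define the *front* to be the list of those $A_k,B_k,B'_k$ that have not been updated, omitting $B_k$ once $A_k$ has been updated. Order it as the scheduler does. Let $\sigma$ be the first time the front has fewer than $q$ members.

By induction, only members of the front are updated before $\sigma$. Indeed, under such updates the members keep their initial residuals, while all other residuals are at most $(\max(\theta+\omega,1-\theta)+o(1))h$. Members of the front are hot, so $\sigma\le\tau$.

We associate a potential $\phi_k$ with each gadget. While neither $A_k$ nor $B_k$ has been updated, let $p_k$ be the position of $B_k$ in the front, and set
$$\phi_k=\begin{cases}1/2,&p_k\le q,\\ 3/4,&p_k=q+1,\\ 7/8,&p_k\ge q+2.\end{cases}$$
When the first of these two messages is updated, fix $\phi_k=1$ if it is $A_k$, and $\phi_k=0$ if it is $B_k$.

Each $\phi_k$ is a supermartingale until time $\sigma$. To see this, note that $A_k$ is ahead of $B_k$ by at most two places, and that positions never increase.

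- If $p_k\le q$, then $A_k$ and $B_k$ are equally likely to be chosen.
- If $p_k\in\{q+1,q+2\}$, then $A_k$ is chosen with probability at most $1/2$, and every other choice lowers $p_k$. The expected new potential is at most $3/4$ or $7/8$, respectively.
- If $p_k\ge q+3$, then $A_k$ cannot be chosen.

Thus $Y=\sum_k\pi_k\phi_k$, stopped at $\sigma$, is a supermartingale starting at no more than $7mS/8$.

A step removes at most two members of the front. It therefore changes at most four potentials: that of the chosen gadget, and those with $p_k\in\{q+1,q+2,q+3\}$. Each potential changes at most three times. So the squared increments of $Y$ sum to at most
$$12\sum_k\pi_k^2=O(\chi^{3/2}).$$
This also bounds the variance of the martingale part in the Doob decomposition of $Y$. By Chebyshev's inequality, $Y(\sigma)\le15mS/16$ with probability $1-O(\chi^{-1/2})$.

On this event, the gadgets with $\phi_k(\sigma)\ne1$ have weight at least $mS/16$. Fewer than $q$ of them still have $B_k$ in the front, and the rest are flipped. This is the first hypothesis of Claim 11.

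For the second hypothesis, let $q'=\lceil3q\ln n\rceil$. Each step is exact with conditional probability at least $1/q$. So with probability at least $1-1/n$, every window of $q'$ steps starting before time $n^2$ contains an exact step. If $\tau\ge n^2$, then $W_\varepsilon\ge\chi$ already. Otherwise, the first $\tau$ steps followed by exact steps form a $q'$-relaxed run, and Claim 11 applies. Since $\chi\ge n$, the total failure probability is $O(n^{-1/2})$. This proves part (3). ∎

## 6 Discussion

For trees with a fixed positive edge factor, the efficiency of relaxed residual belief propagation extends from one source to arbitrary evidence exactly up to $d\theta^2=1$. Beyond that point, the smallest possible relaxation can turn a linear run into one that is, up to logarithmic factors, as slow as any relaxed run can be. A near-linear guarantee there must restrict the evidence or the tolerance, or depart from the scheduling rule analyzed here.

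The results have three limitations. The degrees of our polynomials in $q$ grow as $\theta\to1$, and we have not optimized them. The gadgets add a constant to the maximum degree, so the separation between exact and relaxed scheduling is sharp in terms of growth rate rather than maximum degree. Finally, we count updates in the sequential model. Whether the same threshold holds for a concurrent Multiqueue implementation remains open.
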